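# Counting Infinite Branches in Proofs for LTL: Rank, Focus, and Saturation in Linear Nested Sequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many infinite branches a non-wellfounded proof needs, working in the cut-free linear nested sequent calculus of Lyon and Zenger for linear temporal logic (LTL). Every valid unfocused sequent has a proof with only countably many infinite branches. We show that the least Cantor–Bendixson rank of such a proof equals the least number of times that a cyclic proof must take a formula into focus along some branch. It also equals the number of rounds in which tableau elimination disposes of the sequent. For sequents with $n$ subformulae, this number is $2^{\Theta(n)}$ in the worst case. Comparing it with a binary bound is EXPTIME-complete, and deciding whether finitely many infinite branches suffice is PSPACE-complete. Finally, we give a sequent that has a proof with one infinite branch, although each of its proofs with the saturation recurrence property has continuum many.

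## 1 Introduction

Non-wellfounded proofs replace induction rules by infinite branches, each of which must carry an argument by infinite descent. Such proofs are usually simplified by making them repetitive, so that they can be folded into finite cyclic proofs. Repetition does not keep the set of infinite branches small, however. Two cycles through a common node already unravel into continuum many of them.

Lyon and Zenger [14, 15] recently developed non-wellfounded and cyclic proofs for LTL over *linear nested sequents (LNSs)* [12], which have one component for each of finitely many consecutive time points. Their correspondence between the two kinds of proof rests on the *saturation recurrence property (SRP)*. This property requires every infinite branch to reach, again and again, sequents in which all components but the last are fully decomposed. The rules themselves impose no such order. A proof may leave a case distinction untouched in an early component, and carry it out only in those side branches that need it.

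This freedom suggests a question: *how many infinite branches does a proof need?* We call a proof *thin* if it has countably many infinite branches, and we measure it by the Cantor–Bendixson rank of this set of branches. Rank 0 means that the proof is finite, and rank at most 1 means that it has finitely many infinite branches.

Our first contribution is Theorem 4.7. For every valid LNS with no formula in focus, the following four numbers are finite and equal:

1. the least rank of a non-wellfounded proof;
2. the least *focus depth* of a non-wellfounded proof, where the focus depth is the largest number of focusing steps on a branch;
3. the least focus depth of a cyclic proof;
4. the number of rounds in which a tableau elimination procedure disposes of the LNS.

In particular, thin proofs are complete for these sequents. The focus annotations of cyclic proofs thus measure a topological property of non-wellfounded ones.

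As a second contribution, we determine the size and complexity of this invariant. It is at most $4^n$ for an LNS with $n$ subformulae, and it can be $2^{\Omega(n)}$. Deciding whether it is at most $k$ is PSPACE-complete for fixed or unary $k$. For binary $k$ the problem is EXPTIME-complete, although validity is in PSPACE [18].

Our third contribution is that the equality of (1) and (3) cannot be explained by unraveling. We give a sequent that has a proof with exactly one infinite branch, while each of its proofs with the SRP has $2^{\aleph_0}$. This includes the unraveling of each of its cyclic proofs. The lower bound persists if weakening is added.

**Related Work.** An $\omega$-rule can be simulated by an infinite branch from which its premises split off one at a time. Translations between $\omega$-branching and non-wellfounded proofs are studied, for example, by Das and Pous [7] and Das and De [6], and Boretti [2] gave a labeled system with an $\omega$-rule for temporal logic. We use this simulation, and the mere existence of thin proofs is what such systems lead one to expect. To our knowledge, the least rank, its equality with focus depth, and its complexity have not been considered before.

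Focusing goes back to Lange and Stirling [11]; see also Brünnler and Lange [3]. Our elimination procedure is the classical one of Pratt [17] and Wolper [19], arranged in rounds as in the Emerson–Lei algorithm [8]. Related counts underlie the ranks of Kupferman and Vardi [10] and the $k$-liveness method [5]. Our EXPTIME lower bound simulates conjunction by the recursion for Strahler numbers. Ganardi and Lohrey [9] use a reduction from monotone circuits to show that computing Strahler numbers of directed acyclic graphs is P-complete. We take the word "thin" from the theory of infinite trees [1]; it has an unrelated meaning in [16].

**Outline of Paper.** Section 2 recalls the calculus and defines rank and focus depth. Section 3 presents the elimination procedure, and Section 4 proves that the four numbers agree. Section 5 treats their size and complexity, Section 6 compares thinness with saturation, and Section 7 concludes.

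## 2 Logical Preliminaries: LTL and Linear Nested Sequents

Formulae are built from atoms and $\bot$ using $\to$, $\mathtt X$, and $\mathtt U$. They are interpreted as usual on state sequences $\bar\sigma=(\sigma_0,\sigma_1,\ldots)$ of sets of atoms. In particular, $A\mathtt UB$ holds at $i$ iff $B$ holds at some $j\ge i$ and $A$ holds at $i,\ldots,j-1$. A formula other than an atom or $\bot$ is *complex*. We abbreviate
$$\neg A:=A\to\bot,\quad \top:=\neg\bot,\quad A\lor B:=\neg A\to B,\quad \mathtt FA:=\top\mathtt UA,\quad \mathtt GA:=\neg\mathtt F\neg A.$$

An LNS is a finite sequence $\mathcal G=\Gamma_0\vdash\Delta_0\mathbin{/\!/}\cdots\mathbin{/\!/}\Gamma_\ell\vdash\Delta_\ell$ of *components*, where the *antecedents* $\Gamma_i$ and *consequents* $\Delta_i$ are finite sets of annotated formulae. Its length is $\|\mathcal G\|=\ell+1$. At most one formula occurrence is annotated as being *in focus*, and it must be an until-formula in an antecedent. The LNS is *focused* or *unfocused* accordingly.

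The *entries* of $\mathcal G$ are the expressions $L_iA$ for $A\in\Gamma_i$ and $R_iA$ for $A\in\Delta_i$, with annotations ignored. We call $i$ the *index* of the entry. The LNS is *valid* iff no state sequence makes $A$ true at $i$ for all entries $L_iA$ and false at $i$ for all entries $R_iA$. It is *initial* iff it has an entry $L_i\bot$, or entries $L_ip$ and $R_ip$ for an atom $p$.

The table lists the logical rules of [14], read bottom-up.

| Rule | Principal entry | Left (or only) premise adds | Right premise adds |
|---|---|---|---|
| ${\to}\mathsf L$ | $L_i(A\to B)$ | $L_iB$ | $R_iA$ |
| ${\to}\mathsf R$ | $R_i(A\to B)$ | $L_iA,\ R_iB$ | |
| $\mathtt X\mathsf L$ | $L_i\mathtt XA$ | $L_{i+1}A$ | |
| $\mathtt X\mathsf R$ | $R_i\mathtt XA$ | $R_{i+1}A$ | |
| $\mathtt U\mathsf L$ | $L_i(A\mathtt UB)$ | $L_iB$ | $L_iA,\ L_{i+1}(A\mathtt UB)$ |
| $\mathtt U\mathsf R$ | $R_i(A\mathtt UB)$ | $R_iA,\ R_iB$ | $R_iB,\ R_{i+1}(A\mathtt UB)$ |

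Component $i+1$ is created when needed, so each temporal row stands for two rules of [14]. The principal formula may be kept or removed, and the instance is *succinct* if it is removed. Added formulae are unfocused, except that $A\mathtt UB$ in the right premise of $\mathtt U\mathsf L$ inherits the annotation of the principal formula. If the principal formula of $\mathtt U\mathsf L$ is in focus, then the left premise is unfocused.

Two further rules, $\mathsf f$ and $\mathsf u$, focus and unfocus a formula without changing any entry. Thus, along a path of focused nodes, the formula in focus stays the same. It moves only when it is principal in $\mathtt U\mathsf L$, and then by one component to the right.

A *derivation* is a possibly infinite tree built from these rules. An infinite branch is *progressing* iff it is focused from some node on and its focus moves infinitely often after that node. A *(non-wellfounded) proof* is a derivation whose leaves are initial and whose infinite branches are progressing. An LNS is *saturated* iff it is not initial and has no complex formula outside its last component. A derivation has the *SRP* iff each infinite branch contains infinitely many saturated nodes.

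A *cyclic proof* is a finite derivation in which each leaf is initial or is a *bud*. Each bud has a shorter *companion* below it such that:

- both are saturated and have the same last component;
- the path from the companion to the bud is focused throughout and moves the focus at least once.

A *looping path* starts at the root and steps from nodes to their children, and from buds to the children of their companions. We use the following results.

**Theorem 2.1** (Lyon and Zenger [14, Theorems 3.8, 4.3, 4.14 and Lemma 4.13]).

1. *Every LNS with a non-wellfounded proof is valid.*
2. *Every proof with the SRP can be pruned to a cyclic proof of the same LNS.*
3. *Every cyclic proof unravels into a proof of the same LNS with the SRP. For each finite path from the root of the unraveling, the cyclic proof has a looping path of the same length that is focused at the same positions.*

We now define the two measures of a proof that we will compare.

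**Definition 2.2.** Let $[\pi]^{(0)}$ be the set of infinite branches of a derivation $\pi$. Let $[\pi]^{(k+1)}$ consist of the non-isolated members of $[\pi]^{(k)}$, that is, those branches each node of which lies on another member of $[\pi]^{(k)}$. The *rank* $\mathrm{cb}(\pi)$ is the least $k\in\mathbb N$ with $[\pi]^{(k)}=\emptyset$, or $\infty$ if there is none.

A *focusing step* is a step from an unfocused node to a focused child. The *focus depth* $\mathrm{fd}(\pi)$ is the supremum, over all branches of $\pi$, of the number of focusing steps. For a cyclic proof, this refers to the underlying finite tree.

Each passage from $[\pi]^{(k)}$ to $[\pi]^{(k+1)}$ removes at most one branch per node, so proofs of finite rank are thin. By compactness, $\mathrm{cb}(\pi)=0$ iff $\pi$ is finite, and $\mathrm{cb}(\pi)\le1$ iff $\pi$ has finitely many infinite branches. Whether a branch belongs to $[\pi]^{(k)}$ can be tested in the subtree rooted at any of its nodes.

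## 3 Runs and Elimination Numbers

Fix a finite set $\Phi$ of formulae closed under subformulae. All LNSs in this section and the next are built from $\Phi$, a property that passes from conclusions to premises.

The *tableau graph* has as vertices all non-initial pairs $\Gamma\vdash\Delta$ of subsets of $\Phi$. It has an edge $S\leadsto T$ iff, for each complex entry of $S\mathbin{/\!/}T$ with index 0, all entries added by at least one premise in the table are entries of $S\mathbin{/\!/}T$. An edge remains an edge when its target is replaced by a larger vertex.

A *run* is an infinite path $h=(h(0),h(1),\ldots)$ in this graph. Its entries are defined as for LNSs, and we write, for example, $L_iA\in h$. The run *covers* $\mathcal G$ iff it has all entries of $\mathcal G$. A run may postpone an until-formula forever, so it need not describe a counter-model. Elimination removes such runs in rounds.

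**Definition 3.1.** Let $V_0$ be the set of vertices at which a run starts. A vertex $S\in V_r$ is *$r$-fulfilling* iff, for each $A\mathtt UB$ in its antecedent, $S$ reaches in zero or more steps a vertex of $V_r$ with $B$ in its antecedent. Let $V_{r+1}$ be the set of vertices at which a run of $r$-fulfilling vertices starts. An *$r$-run* is a run within $V_r$.

Taking $\Phi$ to be the set of subformulae of $\mathcal G$, the *elimination number* $\mathrm{el}(\mathcal G)$ is the least $r$ such that no $r$-run covers $\mathcal G$, or $\infty$ if there is none.

By definition, $V_{r+1}\subseteq V_r$, every vertex of $V_{r+1}$ is $r$-fulfilling, and an $r$-run starts at every vertex of $V_r$.

**Lemma 3.2.** *If $S\leadsto T$ and $T\in V_r$, then $S\in V_r$.*

*Proof.* We use induction on $r$, the case $r=0$ being clear. Let $T\in V_{r+1}$, so that $S\in V_r$ by IH. If $A\mathtt UB$ is in the antecedent of $S$, then either $B$ is there too, or $A\mathtt UB$ is in the antecedent of the $r$-fulfilling vertex $T$. Hence $S$ is $r$-fulfilling, and so $S\in V_{r+1}$. ∎

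**Lemma 3.3.** *If an $r$-run $h$ covers a node $\mathcal K$ of a derivation, then some $r$-run has all entries of $h$ and covers all nodes from the root to $\mathcal K$.*

*Proof.* It suffices to pass from a premise to its conclusion. For $\mathsf f$ and $\mathsf u$ there is nothing to do. For a logical rule, add the principal formula to the appropriate side of $h(i)$. This formula is complex, so we still have a vertex. The incoming edge, if any, survives. The outgoing edge survives because $h$ has the entries added by the premise. All later vertices are unchanged, so the result is an $r$-run by Lemma 3.2. ∎

The next lemma is the usual correctness argument for elimination.

**Lemma 3.4.** *If $\mathcal G$ is valid and has $n$ subformulae, then $\mathrm{el}(\mathcal G)\le4^n$.*

*Proof.* There are at most $4^n$ vertices, and $V_{r+1}$ is determined by $V_r$. Hence $V_r=V_{r+1}$ for $r=4^n$, and every vertex of $V_r$ is $r$-fulfilling.

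Suppose that an $r$-run covers $\mathcal G$. Keep its first $\|\mathcal G\|$ vertices and continue within $V_r$, treating the until-formulae of $\Phi$ in cyclic order. When it is the turn of $A\mathtt UB$, take one step. If $A\mathtt UB$ is now in the antecedent, walk on to a vertex of $V_r$ with $B$ in the antecedent. Call the resulting run $g$. (If $\Phi$ has no until-formula, keep the original run.)

If $L_i(A\mathtt UB)\in g$, then $L_jB\in g$ for some $j\ge i$, since otherwise the formula would persist until its next turn. For the least such $j$, we have $L_kA\in g$ whenever $i\le k<j$. If $R_i(A\mathtt UB)\in g$, then $R_kB\in g$ for all $k\ge i$ up to and including the first $k\ge i$ with $R_kA\in g$, or for all $k\ge i$ if there is none.

Put $\sigma_i=\{p\mid L_ip\in g\}$. Induction on $A$ now shows that $A$ is true at $i$ if $L_iA\in g$, and false at $i$ if $R_iA\in g$. This contradicts the validity of $\mathcal G$. ∎

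## 4 Correspondence between Rank, Focus Depth, and Elimination

We first show that an $r$-run forces both the rank and the focus depth of a proof above $r$. We then construct proofs that meet these bounds.

### 4.1 From Runs to Branches

Let $\pi$ be a proof and let $h$ be a run covering its root. Whenever $h$ covers the conclusion of a rule, it covers a premise. Let $b(h)$ be the branch obtained by always passing to a covered premise. If both premises are covered, we take the right one for ${\to}\mathsf L$ and the left one for the until-rules. No run covers an initial sequent, so $b(h)$ is infinite and hence progressing. Each finite part of $b(h)$ depends on only finitely many vertices of $h$.

**Lemma 4.1.** *Suppose that $b(h)$ is focused from the node $\mathcal K$ on, and that $L_t(A\mathtt UB)$ is in focus in $\mathcal K$. Then $L_j(A\mathtt UB)\in h$ and $L_jB\notin h$ for all $j\ge t$.*

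*Proof.* The focus moves infinitely often, one component at a time. For each $j\ge t$, the branch therefore takes the right premise of $\mathtt U\mathsf L$ with principal entry $L_j(A\mathtt UB)$. If $L_jB$ were in $h$, it would have taken the left premise. ∎

**Lemma 4.2** (Detour Lemma). *Let $h$ be an $(r+1)$-run covering the root of $\pi$, and let $\mathcal K$ lie on $b(h)$. There is an $r$-run $g$ covering the root such that $b(g)$ passes through $\mathcal K$, differs from $b(h)$, and has an unfocused node above a focused one.*

*Proof.* Moving $\mathcal K$ upward, we may assume that $b(h)$ is focused from $\mathcal K$ on. Let $L_t(A\mathtt UB)$ be in focus in $\mathcal K$. Choose $m\ge t$ so large that each run agreeing with $h$ up to index $m$ covers the root and has $\mathcal K$ on its branch.

The vertex $h(m)$ is $r$-fulfilling, and its antecedent contains $A\mathtt UB$ by Lemma 4.1. Let $g$ follow $h$ up to $h(m)$, walk to a vertex of $V_r$ with $B$ in its antecedent, and then stay within $V_r$. This is an $r$-run by Lemma 3.2, and $L_jB\in g$ for some $j\ge t$. By Lemma 4.1 applied to $g$, the branch $b(g)$ has an unfocused node above $\mathcal K$. In particular, it differs from $b(h)$. ∎

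**Lemma 4.3.** *If an $r$-run covers an unfocused LNS $\mathcal G$, then every proof $\pi$ of $\mathcal G$ has $\mathrm{cb}(\pi)>r$ and $\mathrm{fd}(\pi)>r$.*

*Proof.* For the rank, we show by induction on $r$ that $b(h)\in[\pi]^{(r)}$ for every $r$-run $h$ covering $\mathcal G$. For $r=0$, this says that $b(h)$ is infinite. If $h$ is an $(r+1)$-run, then $b(h)\in[\pi]^{(r)}$ by IH. By Lemma 4.2 and IH, each of its nodes lies on another member of $[\pi]^{(r)}$, as required.

For the focus depth, we use induction on $r$ for all $\mathcal G$ and $\pi$ at once. If $r=0$, the progressing branch $b(h)$ contains a focusing step. Given an $(r+1)$-run, Lemma 4.2 yields an unfocused node that lies above a focusing step and is covered by an $r$-run. The subproof at this node has focus depth greater than $r$ by IH, so $\mathrm{fd}(\pi)>r+1$. ∎

### 4.2 From Elimination to Proofs

The *leftmost derivation* $\lambda(\mathcal G)$ is built as follows. Stop at nodes that are initial or contain no complex formula. At any other node, apply a logical rule succinctly in the leftmost component that contains a complex formula, breaking ties in some fixed way.

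**Lemma 4.4.**

1. *On an infinite branch of $\lambda(\mathcal G)$, each component is eventually free of complex formulae, and infinitely many nodes are saturated. The entries occurring on the branch are exactly the entries of a run, which we call its* limit.
2. *If $\lambda(\mathcal G)$ has a non-initial leaf, then $\mathcal G$ is covered by an $r$-run for every $r$.*

*Proof.* (1) A succinct rule at index $i$ decreases the total size of component $i$ and leaves earlier components unchanged. The indices at which rules are applied are therefore non-decreasing and unbounded. For $i\ge\|\mathcal G\|$, consider the first node at which a rule is applied at an index greater than $i$. This node has no component beyond $i+1$, so it is saturated.

Let $h(i)$ be the union of the $i$-components on the branch. Atoms and $\bot$ are never removed, so $h(i)$ is not initial. Each complex entry is eventually principal, so $h(i)\leadsto h(i+1)$.

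(2) The components of the leaf, followed by empty sequents, form a run without complex formulae. This is an $r$-run for every $r$, and Lemma 3.3 applies. ∎

An entry $L_t(A\mathtt UB)$ of $\mathcal K$ is *$r$-blocked* iff no $r$-run covering $\mathcal K$ has an entry $L_jB$ with $j\ge t$. We call $\mathcal K$ *$r$-decided* iff no $r$-run covers it or it has an $r$-blocked entry. Blocked entries are the ones worth taking into focus, and the next lemma shows that a finite search finds them.

**Lemma 4.5** (Blocking Lemma). *If no $(r+1)$-run covers $\mathcal G$, then every branch of $\lambda(\mathcal G)$ contains an $r$-decided node.*

*Proof.* By Lemma 4.4(2), every leaf is initial and hence $r$-decided. Suppose that an infinite branch has no $r$-decided node, and let $h$ be its limit. We show that each $h(i)$ is $r$-fulfilling. Then $h$ is an $(r+1)$-run covering $\mathcal G$, a contradiction.

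Fix $i$, and choose $\mathcal K$ on the branch so that all entries of $h$ with index $i+1$ occur at or below $\mathcal K$. By Lemma 3.3, every $r$-run covering $\mathcal K$ can be enlarged to an $r$-run $g$ such that $g(i+1)$ contains $h(i+1)$. For such a run,
$$h(i)\leadsto g(i+1)\leadsto g(i+2)\leadsto\cdots.\tag{$*$}$$
Some $r$-run covers $\mathcal K$, since $\mathcal K$ is not $r$-decided. Thus $h(i)\in V_r$ by Lemma 3.2. As $i$ was arbitrary, $h$ is an $r$-run.

Now let $L_i(A\mathtt UB)\in h$. If $L_jB\in h$ for some $j\ge i$, then $h(j)$ is the vertex we need. Otherwise $L_{i+1}(A\mathtt UB)\in h$, and the branch takes the right premise whenever an entry $L_j(A\mathtt UB)$ with $j\ge i$ is principal. Consequently, $\mathcal K$ has an entry $L_t(A\mathtt UB)$ with $t\ge i+1$. This entry is not $r$-blocked, so we can choose $g$ with $L_jB\in g$ for some $j\ge t$. By $(*)$, the vertex $h(i)$ reaches $g(j)\in V_r$. ∎

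**Lemma 4.6.** *Let $\mathcal G$ be an unfocused LNS that no $r$-run covers. Then $\mathcal G$ has*

- (a) *a proof of rank at most $r$ and focus depth at most $r$;*
- (b) *a proof with the SRP of focus depth at most $r$.*

*Proof.* We use induction on $r$.

**Base case.** By Lemma 4.4, $\lambda(\mathcal G)$ has neither an infinite branch nor a non-initial leaf. It is a finite proof without focusing steps.

**Inductive step.** Suppose that no $(r+1)$-run covers $\mathcal G$. Cut each branch of $\lambda(\mathcal G)$ at its first $r$-decided node. By Lemma 4.5 and Kőnig's lemma, this leaves a finite tree, all of whose nodes are unfocused. At the leaves that no $r$-run covers, attach the proofs given by IH.

Each remaining leaf $\mathcal K$ has an $r$-blocked entry $L_t(A\mathtt UB)$. Take it into focus, obtaining $\mathcal K'$. Suppose that we continue from $\mathcal K'$ by logical rules, and call the first unfocused node on a branch an *exit*. An exit is the left premise of $\mathtt U\mathsf L$ with the focused formula principal, so it has an entry $L_jB$ with $j\ge t$. By Lemma 3.3, an $r$-run covering the exit would give an $r$-run with this entry covering $\mathcal K$. There is no such run, so IH applies to every exit.

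**Case (a).** Above $\mathcal K'$, apply $\mathtt U\mathsf L$ to the formula in focus, and repeat this forever in the right premise. This produces one progressing branch, which we call a *spine*. Its left premises are exits, where we attach the proofs given by IH.

Every infinite branch of the resulting tree either follows one of finitely many spines or enters an attached proof of rank at most $r$. The tree is therefore a proof $\pi$ with $[\pi]^{(r)}$ finite, and so $\mathrm{cb}(\pi)\le r+1$.

**Case (b).** Above $\mathcal K'$, use $\lambda(\mathcal K')$, cut at its exits, and attach there the proofs given by IH. A leaf of $\lambda(\mathcal K')$ that is reached without meeting an exit contains the complex formula in focus, so it is initial. An infinite branch that meets no exit stays focused. By Lemma 4.4(1), its focus moves infinitely often and it has infinitely many saturated nodes. We therefore obtain a proof with the SRP.

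In both cases, a branch has at most one focusing step outside the attached proofs, so the focus depth is at most $r+1$. ∎

**Theorem 4.7.** *Let $\mathcal G$ be a valid unfocused LNS with $n$ subformulae. Then $\mathrm{el}(\mathcal G)\le4^n$, and each of the following equals $\mathrm{el}(\mathcal G)$:*

1. *the least rank of a non-wellfounded proof of $\mathcal G$;*
2. *the least focus depth of a non-wellfounded proof of $\mathcal G$;*
3. *the least focus depth of a cyclic proof of $\mathcal G$.*

*Proof.* The bound is Lemma 3.4. Items (1) and (2) follow from Lemmas 4.3 and 4.6(a). Pruning the proof from Lemma 4.6(b) by Theorem 2.1(2) gives a cyclic proof of focus depth at most $\mathrm{el}(\mathcal G)$.

Conversely, in any cyclic proof the path from a companion to its bud is focused throughout. By induction on its length, a looping path therefore has as many focusing steps as the ordinary path from the root to its last node. By Theorem 2.1(3), unraveling does not increase focus depth. Item (3) now follows from item (2). ∎

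By Lemma 4.6 and soundness, an invalid unfocused LNS has elimination number $\infty$. We obtain the following answer to our opening question.

**Corollary 4.8.** *An unfocused LNS $\mathcal G$ has a thin proof iff it is valid. It has a proof with finitely many infinite branches iff $\mathrm{el}(\mathcal G)\le1$, and a finite proof iff $\mathrm{el}(\mathcal G)=0$.*

**Example 4.9.** The sequent $\mathtt{FG}p\vdash\mathtt{GF}p$ has elimination number 2. For the upper bound, apply ${\to}\mathsf R$, build a spine for $\mathtt{FG}p$, and at each exit build a spine for $\mathtt F\neg\mathtt Fp$. The new exits have entries $L_j\mathtt Gp$ and $L_k\neg\mathtt Fp$. No run covers them, so they have finite proofs.

For the lower bound, let $\Gamma=\{\mathtt{FG}p,\ \mathtt F\neg\mathtt Fp,\ \top\}$ and consider the vertices
$$\Gamma\vdash\mathtt{GF}p,\bot\qquad\quad\Gamma,\mathtt Gp,p\vdash\mathtt F\neg p,\neg p,\bot\qquad\quad\Gamma,\neg\mathtt Fp\vdash\mathtt Fp,p,\bot.$$
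Each has a loop, and the first has edges to the other two. Repeating the first vertex therefore gives a 1-run covering the sequent. Hence every proof of the sequent has infinitely many infinite branches, and every cyclic proof focuses twice on some branch.

## 5 Size and Complexity of the Elimination Number

Our lower bounds come from transition systems. Let $P$ be a finite set of atoms containing $f_1$ and $f_2$, and call the subsets of $P$ *states*. A Boolean combination $\tau$ of formulae $p$ and $\mathtt Xp$ with $p\in P$ can be evaluated on a pair of states. We write $s\Rightarrow s'$ iff it is true on $(s,s')$. Given a propositional formula $\iota$ over $P$ that is true in exactly one state $s_0$, put
$$\mathcal S:=\ \iota,\ \mathtt G\tau,\ \mathtt{GF}f_1,\ \mathtt{GF}f_2\ \vdash.$$

Let $W_0$ be the set of states at which an infinite path starts. Let $W_{r+1}$ be the set of states at which an infinite path starts such that each state on it reaches, for both $j=1,2$, a state of $W_r$ containing $f_j$. These sets are closed under predecessors, and hence decrease with $r$. Each state of $W_r$ has a successor in $W_r$.

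Let $\rho(s)$ be the least $r$ with $s\notin W_r$, or $\infty$ if there is none. A state with a unique successor has the same value of $\rho$ as that successor.

**Lemma 5.1.** $\mathrm{el}(\mathcal S)=\rho(s_0)$.

*Proof.* We show that an $r$-run covers $\mathcal S$ iff $s_0\in W_r$. Throughout, $D$ ranges over $\tau$, $\mathtt Ff_1$, and $\mathtt Ff_2$.

Call a vertex $S$ *proper* iff its consequent contains the three formulae $\mathtt F\neg D$, and let $\mathrm{st}(S)$ be the set of atoms in its antecedent. Suppose that $S$ is proper and $S\leadsto T$. The consequent of $S$ does not contain $\top$, as that would put $\bot$ in the antecedent. Hence $T$ is proper and each $D$ is in the antecedent of $S$. Induction on the subformulae of $\tau$ then gives $\mathrm{st}(S)\Rightarrow\mathrm{st}(T)$.

It follows by induction on $r$ that $\mathrm{st}(S)\in W_r$ for each proper $S\in V_r$. For the inductive step, note that a proper $r$-fulfilling vertex has $\mathtt Ff_j$ in its antecedent, and so reaches a proper $T\in V_r$ with $f_j\in\mathrm{st}(T)$. If an $r$-run $h$ covers $\mathcal S$, then $h(0)$ is proper and $\mathrm{st}(h(0))$ satisfies $\iota$. Thus $s_0\in W_r$.

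For the converse, associate a vertex $S_{s,s'}$ with each edge $s\Rightarrow s'$:

- its antecedent consists of the until-free subformulae of $\mathcal S$ true on $(s,s')$, the formulae $\mathtt GD$, and $\mathtt Ff_1,\mathtt Ff_2$;
- its consequent consists of the until-free subformulae false on $(s,s')$, the formulae $\mathtt F\neg D$, and $\neg\mathtt Ff_1,\neg\mathtt Ff_2$.

The table of rules shows that $S_{s,s'}\leadsto S_{s',s''}$. We claim that $s'\in W_r$ implies $S_{s,s'}\in V_r$. This is clear for $r=0$.

Let $s'\in W_{r+1}$. For each $j$, the state $s'$ reaches some $u\in W_r$ containing $f_j$, and $u$ has a successor $u'\in W_r$. Then $S_{s,s'}$ reaches $S_{u,u'}$, and both lie in $V_r$ by IH. The only until-formulae in the antecedent of $S_{s,s'}$ are $\mathtt Ff_1$ and $\mathtt Ff_2$, so this vertex is $r$-fulfilling. Applying this along an infinite path from $s'$ within $W_{r+1}$ proves the claim.

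Finally, if $s_0\in W_r$, choose a successor $s'\in W_r$. Any $r$-run starting at $S_{s_0,s'}$ covers $\mathcal S$. ∎

We next show that $\rho$ can evaluate alternating computations. Let $Q$ be a finite set of *configurations*, some of which are accepting. Each $c\in Q$ is existential or universal and has two successors $c_1,c_2$, which may coincide. Let $v(c,0)$ be 1 if $c$ is accepting and 0 otherwise. For $d>0$, let $v(c,d)$ be the maximum of $v(c_1,d-1)$ and $v(c_2,d-1)$ if $c$ is existential, and their minimum if $c$ is universal.

Consider the system with states $(c,d,J)$, where $0\le d<2^m$ and $J\subseteq\{1,2\}$ records which atoms $f_j$ are true. It has two kinds of edge:

- $(c,d,J)\Rightarrow(c,d,\emptyset)$, if $d>0$ or $c$ is accepting;
- $(c,d,\emptyset)\Rightarrow(c_i,d-1,J_i)$ for $d>0$ and $i=1,2$, where $J_i=\{i\}$ if $c$ is universal and $J_i=\{1,2\}$ otherwise.

We encode $c$ and $d$ in binary by atoms. Sets of atoms that encode no triple get no edges.

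**Lemma 5.2.** $\rho(c,d,J)=d+v(c,d)$.

*Proof.* We use induction on $d$. If $c$ is not accepting, then $(c,0,J)$ has no successor, so $\rho=0$. In all other cases $u=(c,d,\emptyset)$ has a loop and is the unique successor of $(c,d,J)$ for $J\ne\emptyset$. It therefore suffices to compute $\rho(u)$. If $d=0$, then $u$ reaches no state containing $f_1$, so $\rho(u)=1$.

Let $d>0$, and let $m_j$ be the largest value of $\rho$ on a state that contains $f_j$ and is reachable from $u$. Because of the loop, $u\in W_{r+1}$ iff $m_1>r$ and $m_2>r$. Hence $\rho(u)=1+\min(m_1,m_2)$.

Each reachable state containing $f_j$ is either some $(c_i,d-1,J_i)$ with $j\in J_i$, or has counter at most $d-2$. There is a state of the first kind, and states of the second kind have $\rho\le d-1$ by IH. Using IH again,
$$m_j=d-1+\max\{v(c_i,d-1)\mid j\in J_i\}.$$
For both types of $c$, this gives $\min(m_1,m_2)=d-1+v(c,d)$. ∎

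**Theorem 5.3.** *For all $m\ge1$ and $1\le k\le2^m$, there is a valid unfocused LNS with $O(m)$ distinct subformulae and elimination number $k$.*

*Proof.* Let $Q$ consist of one accepting existential configuration $c$, and take $s_0=(c,k-1,\emptyset)$. By Lemmas 5.1 and 5.2, $\mathrm{el}(\mathcal S)=k$. This number is finite, so $\mathcal S$ is valid.

Apart from conditions on $f_1$ and $f_2$, the formula $\tau$ only says that the counter stays fixed, or is positive and decreases by one. In the latter case a bit flips iff all lower bits are zero. The conjunctions expressing this can be nested in one another, so $O(m)$ distinct subformulae suffice. ∎

**Theorem 5.4.** *Given an unfocused LNS $\mathcal G$ and a number $k$, deciding whether $\mathrm{el}(\mathcal G)\le k$ is*

1. *EXPTIME-complete if $k$ is given in binary;*
2. *PSPACE-complete if $k$ is given in unary, and also for each fixed $k\ge0$.*

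*Both lower bounds hold for valid $\mathcal G$.*

*Proof.* We have $\mathrm{el}(\mathcal G)>k$ iff some path of $\|\mathcal G\|$ vertices has all entries of $\mathcal G$ and ends in $V_k$.

(1) The tableau graph has exponential size, and the sets $V_r$ stabilize after at most $4^n$ rounds. They can thus be computed in exponential time.

For hardness, take an alternating polynomial-space machine for an EXPTIME-complete language [4]. We may assume that every configuration has two successors, that halting configurations are their own successors, and that all computations reach a halting configuration within $N=2^m-1$ steps, with $m$ polynomial in the input length.

Let $Q$ be the set of configurations within the space bound, let $c$ be the starting configuration, and take $s_0=(c,N,\emptyset)$. Machine steps and counter updates are described by propositional formulae of polynomial size, so $\mathcal S$ is computable in polynomial time. By Lemmas 5.1 and 5.2, $\mathrm{el}(\mathcal S)=N+v(c,N)$. Hence $\mathcal S$ is valid, and $\mathrm{el}(\mathcal S)\le N$ iff the machine rejects.

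(2) Vertices have polynomial size, and edges can be tested in polynomial time. An infinite path within a set of vertices exists iff a cycle can be reached within that set. By Savitch's reachability algorithm, membership in $V_0$ is therefore decidable in polynomial space. Likewise, membership in $V_{r+1}$ is decidable with a fixed polynomial amount of additional space, using membership in $V_r$ as a subroutine. The total space is polynomial in $k$ and the size of $\mathcal G$.

For hardness, fix $k$ and take a halting deterministic polynomial-space machine for a PSPACE-complete language. Use its configuration graph as a transition system, with $s_0$ the starting configuration and no edges leaving halting configurations. Add a disjoint copy of a system from the proof of Theorem 5.3 that has a state with $\rho=k+1$, and give each accepting configuration an edge to this state. Since $\rho$ is preserved along unique successors, $\rho(s_0)$ is $k+1$ if the machine accepts and 0 otherwise. Lemma 5.1 completes the reduction. ∎

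## 6 Thinness versus Saturation

Lemma 4.6 builds two different proofs, one thin and one with the SRP. We now show that a single proof cannot always have both properties. In fact, thinness conflicts with a much weaker condition than the SRP.

**Definition 6.1.** A proof is *forgetful* iff, for each infinite branch and each $t\in\mathbb N$, the branch has a node whose subproof applies no logical rule at an index at most $t$.

Every proof with the SRP is forgetful. Lengths are unbounded along a progressing branch, so the branch has a saturated node of length at least $t+2$. From that node on, components $0,\ldots,t$ contain no complex formula. By Theorem 2.1(3), unravelings of cyclic proofs are therefore forgetful.

Below we also allow *weakening*, which deletes formulae from components when read bottom-up. A run covering its conclusion covers its premise, and weakening does not move the focus. The definition of $b(h)$ and Lemma 4.1 are thus unaffected.

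**Theorem 6.2.** *Let $C:=\mathtt Xp\lor\mathtt Xq$ and $E:=p\lor q$. The sequent*
$$p,\ \mathtt G(p\to C),\ \mathtt G(q\to C)\ \vdash\ \mathtt GE$$
*has a proof with exactly one infinite branch. Each of its forgetful proofs has $2^{\aleph_0}$ infinite branches, even if weakening is allowed.*

*Proof.* Throughout, $x$ ranges over $\{p,q\}$.

For the first claim, apply ${\to}\mathsf R$, take $\mathtt F\neg E$ into focus, and build a spine. A run covering an exit has the entries $L_i(x\to C)$ for all $i$, as in the proof of Lemma 5.1. Starting from $L_0p$, induction shows that it has $L_ip$ or $L_iq$ for every $i$. But it also has an entry $L_j\neg E$, which forces both $R_jp$ and $R_jq$. Hence no run covers an exit, and all exits have finite proofs by Lemma 4.6.

For the second claim, let $\pi$ be a forgetful proof. The *truth run* of a state sequence has the entry $L_iA$ if $A$ is true at $i$, and $R_iA$ otherwise. For $w\in\{p,q\}^{\mathbb N}$ with $w_0=p$, take the truth run of $(\{w_0\},\{w_1\},\ldots)$. In every vertex, move $\mathtt F\neg E$ to the antecedent and $\mathtt GE$ to the consequent. The result is a run $h_w$ covering the root of $\pi$.

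We claim that $L_iC$ occurs on $b(h_w)$ for infinitely many $i$. Suppose instead that it occurs only for $i<t$. Every entry on the branch descends from an entry of the root according to the table of rules. The entries $L_i\bot$, $R_i\top$, and $L_i\neg E$ do not occur, since they are not in $h_w$. Descendants of an entry $L_iC$ have index at most $i+1\le t$. Each entry on the branch with index $i>t$ is therefore one of
$$L_i(x\to C),\quad L_i\mathtt F\neg E,\quad L_i\top,\quad R_i\mathtt F\neg(x\to C),\quad R_i\neg(x\to C),\quad R_ix,\quad R_i\bot.$$
All of these belong to the truth run $z$ of $(\emptyset,\emptyset,\ldots)$.

Let $\mathcal K$ be a node of $b(h_w)$ given by forgetfulness for $t$. Let $g$ agree with $h_w$ up to index $t$ and with $z$ afterwards. This sequence of vertices has all entries of $\mathcal K$, and $g(i)\leadsto g(i+1)$ for all $i>t$. The subproof at $\mathcal K$ applies logical rules only at indices greater than $t$, so the definition of $b(g)$ and the proof of Lemma 4.1 apply within it. We obtain a formula $A\mathtt UB$ with $L_j(A\mathtt UB)\in z$ and $L_jB\notin z$ for all large $j$. This is impossible in a truth run, which proves the claim.

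An entry $L_iC$ can enter a branch only through the left premise of ${\to}\mathsf L$ with a principal entry $L_i(x\to C)$. Our branches prefer the right premise of this rule. So if $b(h_{w'})$ takes this left premise, then $R_ix\notin h_{w'}$, that is, $w'_i=x$.

By the claim, each fiber of the map $w\mapsto b(h_w)$ thus fixes infinitely many letters, and has measure zero under fair coin tossing. Countably many fibers cannot exhaust the domain, so $\pi$ has uncountably many infinite branches. These form a closed subset of Cantor space, which therefore has cardinality $2^{\aleph_0}$. ∎

## 7 Concluding Remarks

Several questions remain. First, when finitely many infinite branches suffice, we have not determined their exact least number. Second, Theorem 6.2 raises the problem of characterizing the sequents that have a proof which is both thin and forgetful. Third, our results concern the cut-free calculus with atomic initial sequents, and it would be useful to know how far cuts can lower the rank. Finally, a spine is a single branch because unfolding an until-formula produces only one recursive occurrence of it. It is therefore unclear what focus depth measures for richer fixed-point languages [16], or what should replace it in the cyclic nested sequent calculi of Lyon [13].
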